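# THE LEAST NUMBER OF LEADER VARIABLES IN CALM CONVEX BILEVEL REPRESENTATIONS OF PARETO FRONTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Pareto fronts arise from strong semivectorial bilevel problems with jointly convex data, a lower level Slater condition and $p$ leader variables, when the problem is required to be calm, that is, to admit an exact linear penalty for its value function constraint. The number of follower variables is unrestricted. A variance inequality on the front is necessary and sufficient. For $k\ge2$, the front of every compact subset of $\mathbb R^k$ arises with $2k-1$ leader variables, and this bound is sharp. For the front associated with the graph of a quadratic map on $[0,1]^n$ whose Hessians have no common kernel, the least number is exactly $\min\{n,\rho+1\}$, where $\rho$ is the noncommutative rank of the Hessians. With semialgebraic data it is $n$. For the worst front in $\mathbb R^k$ and for these quadratic fronts, we also find, up to the endpoint, the best Hölder order of the $\epsilon$-regularization attainable with fewer variables.

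*Key words and phrases.* Bilevel programming, multiobjective programming, partial calmness, representability, noncommutative rank.

## 1. Introduction

The object of this paper is the bilevel problem with $k$ leader's objectives

$$(S)\qquad \mathrm v-\min_{x\in X,\ y\in\mathcal M(x)}F(x,y),$$

in which $\mathcal M(x)$ and $v(x)$ denote the solution set and the value of

$$\mathcal P(x)\qquad \min_{y\in Z(x)}f(x,y),\qquad Z(x)=\{y\in Y: g(x,y)\le0\}.$$

The sets $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ are nonempty, compact and convex. The function $f$ and the components of $F$ and $g$ are finite and convex on $\mathbb R^p\times\mathbb R^q$. We always assume

$(\mathcal H)$ For every $x\in X$ there is $y\in Y$ with $g(x,y)<0$.

Let $\mathcal M_\epsilon(x)$ be the set of $\epsilon$-solutions of $\mathcal P(x)$, and let $\mathbf 1=(1,\dots,1)^\top$. With graphs taken over $X$, put

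$$\mathcal U=F(\operatorname{Gr}\mathcal M)+\mathbb R^k_+,\qquad \mathcal U_\epsilon=F(\operatorname{Gr}\mathcal M_\epsilon)+\mathbb R^k_+ .$$

The minimal points of $\mathcal U$ form the Pareto front of $(S)$. We say that $(S)$ has *order* $\alpha\in(0,1]$ if, for some $\kappa>0$,

$$\mathcal U_\epsilon+\kappa\epsilon^\alpha\mathbf 1\subset\mathcal U\qquad\text{for all }\epsilon>0 .$$

A problem of order one is called *calm*. Equivalently,

$$F(x,y)+\kappa\,(f(x,y)-v(x))\mathbf 1\in\mathcal U\qquad\text{for all }x\in X,\ y\in Z(x).\tag{1.1}$$

This is a global vector form of the partial calmness of Ye and Zhu [20].

Let us review the related work. In [1], Aboussoror, Adly and Saissi applied the regularization of Loridan and Morgan [12] to $(S)$. They split the regularized problem into convex problems indexed by $x^*\in\mathbb R^p$ and dualized each of them. Their passage to the limit needs a bounded multiplier for the value function constraint. In [19], Ye, Yuan, Zeng and Zhang used joint convexity to design d.c. algorithms. In [3], Basu, Ryan and Sankaranarayanan identified the sets represented by linear bilevel problems with the finite unions of polyhedra. In [2], Baes, Diehl and Necoara showed that arbitrary continuous maps solve jointly convex parametric problems. In [17], Thach described every closed set as a projection of a d.c. set, using the squared distance. Problems with few nonconvex variables are the subject of [11]. In [13], Lubin, Vielma and Zadik bounded the number of integer variables in mixed-integer convex representations from below by a midpoint argument.

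The method of [1] thus rests on joint convexity, a finite multiplier and a $p$-dimensional family of convex problems. We ask which fronts are within its reach, and how large $p$ has to be. Let $r(U)$ be the least $p$ for which some calm problem $(S)$ has $\mathcal U=U$. Our results are the following.

1. We have $r(U)\le p$ if and only if the nonconvexity of $U$ is bounded by the variance of a bounded map into $\mathbb R^p$ (Theorem 3.1).
2. A continuous multiobjective problem on a product of a compact set in $\mathbb R^d$ and a compact convex set has $r\le2d+1$ if it is uniformly Lipschitz in the first variable and convex in the second (Theorem 4.1). This is sharp already for bilinear objectives (Example 5.3).
3. Over the fronts of compact subsets of $\mathbb R^k$, $k\ge2$, the maximum of $r$ is $2k-1$ (Theorem 4.3).
4. If the front is a $C^2$ graph over a convex body, with negative partial derivatives and nonsingular Hessian, then $r$ is the number of negative eigenvalues of the Hessian (Theorem 4.4).
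5. For the graph of a quadratic map on $[0,1]^n$ whose Hessians have no common kernel, $r=\min\{n,\rho+1\}$, where $\rho$ is their noncommutative rank (Theorem 5.2).

The last formula is our main result. The lower bounds hold for any number of follower variables. The upper bounds are existence statements and in general use data that are not semialgebraic. Theorem 5.2 shows that this cannot be avoided.

Section 2 collects the tools, and Section 3 proves the characterization. Sections 4 and 5 treat general and quadratic fronts respectively. Section 6 records the necessary and sufficient optimality conditions that hold in a calm representation.

## 2. Preliminaries

The Euclidean norm is $|\cdot|$, and $c$ denotes positive constants which may change from line to line. A *random point* $\mathbf u$ takes finitely many values, and $\mathbf u'$ denotes an independent copy. Recall that

$$\operatorname{Var}\mathbf u=\mathbb E|\mathbf u-\mathbb E\mathbf u|^2=\tfrac12\mathbb E|\mathbf u-\mathbf u'|^2 .$$

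By Jensen's inequality,

$$\mathbb E|\mathbf u-\mathbf u'|^{2\alpha}\le(2\operatorname{Var}\mathbf u)^\alpha\qquad(0<\alpha\le1).\tag{2.1}$$

Under $(\mathcal H)$, the convex function $v$ is finite on an open set containing $X$. Hence it is continuous on $X$, with nonempty and uniformly bounded subdifferentials there [16]. In particular, $\operatorname{Gr}\mathcal M$ is compact.

**Definition 2.1.** An *upper set* is the sum of $\mathbb R^k_+$ and a nonempty compact set. A *representation* of an upper set $U$ is a problem $(S)$ with $\mathcal U=U$. The value $p=0$ is allowed.

Every nonempty compact set $K\subset\mathbb R^N$ can be viewed as a front. For $z\in\mathbb R^N$ put $\hat z=(z,-\sum_i z_i)$. The minimal points of $\hat K+\mathbb R^{N+1}_+$ are exactly the points of $\hat K$. Representations of $K$, and the number $r(K)$, refer to this upper set. The least $t$ for which it contains $\hat z+t\mathbf 1$ is

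$$\min_{a\in K}\max_i(\hat a_i-\hat z_i).\tag{2.2}$$

This is comparable to $\operatorname{dist}(z,K)$, because the coordinates of $\hat a-\hat z$ sum to zero.

The next two lemmas use classical ideas. The first is the digit construction behind the examples of Whitney [18] and Kaufman [10]. The second is a density argument of the kind used by Bates [4] for Sard's theorem.

**Lemma 2.2.** *Let $0<\alpha\le1$ and $p>\alpha(n_1+n_2\cdot2)$. On every bounded subset of $\mathbb R^{n_1}\times\mathbb R^{n_2}$ there is a bounded map $w$ into $\mathbb R^p$ such that*

$$|t_1-t_1'|^2+|t_2-t_2'|\le|w(t_1,t_2)-w(t_1',t_2')|^{2\alpha}.$$

*Proof.* By scaling, it suffices to prove this on the unit cube and up to a constant factor. Take a large even integer $L$ and $b=\lceil L^\alpha\rceil$, so that $b^{n_1+2n_2}\le(L/2)^p$.

For each point, fix an expansion of $t_1$ in base $b$ and of $t_2$ in base $b^2$. The tuple $d_i$ of $i$-th digits has $b^{n_1+2n_2}$ possible values. Choose an injection $\iota$ of these values into $\{0,\dots,L/2-1\}^p$, and put $w=\sum_{i\ge1}\iota(d_i)L^{-i}$.

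If two expansions first differ at place $i$, the left side is at most $cb^{-2i}\le cL^{-2\alpha i}$. The two values of $w$ are at distance at least $L^{-i}/2$. □

**Lemma 2.3.** *Let $W\subset\mathbb R^p$ be compact, and let $\beta:W\to\mathbb R^j$ satisfy $|\beta(z)-\beta(z')|\le c|z-z'|^2$. Let $N_h(s)$ be the number of closed dyadic cubes of side $h$ that meet $\beta^{-1}(s)$. Then*

$$\liminf_{h\to0}h^{p-2j}N_h(s)=0\qquad\text{for almost every }s\in\mathbb R^j .$$

*In particular, $\beta(W)$ is a null set if $p=2j$.*

*Proof.* Fix an integer $L$. There are $O(h^{-p})$ dyadic cubes $P$ of side $h$ meeting $W$, and each has $\operatorname{diam}\beta(W\cap P)\le ch^2$. Call $P$ full if all of its $L^p$ subcubes of side $h/L$ meet $W$.

In a full cube, two points of $W$ are joined by at most $L$ steps in $W$, each of length at most $2\sqrt p\,h/L$. Hence $\operatorname{diam}\beta(W\cap P)\le ch^2/L$.

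A cube that is not full has a subcube inside $\{z:0<\operatorname{dist}(z,W)\le\sqrt p\,h\}$. The measure of this set tends to zero, so there are $o(h^{-p})$ such cubes. Therefore

$$\limsup_{h\to0}h^{p-2j}\int N_h(s)\,ds\le cL^{-j},$$

with $c$ independent of $L$. Let $L\to\infty$ and apply Fatou's lemma. □

We also use Ore's form of Hall's theorem [15]. In a bipartite graph of rows and columns, a maximum matching leaves exactly $\max_J(|J|-|\mathcal N(J)|)$ rows unmatched. Here $J$ ranges over sets of rows, and $\mathcal N(J)$ is the set of their neighbours. By augmenting paths, the rows covered by any matching are all covered by some maximum matching.

## 3. Regularization and a characterization of representable fronts

Let $U$ be an upper set, and let $K$ be a bounded set with $K+\mathbb R^k_+=U$. Consider the condition

$(\mathcal V_{\alpha,p})$ There is a bounded map $w:K\to\mathbb R^p$ such that every random point $\mathbf u$ of $K$ satisfies

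$$\mathbb E\mathbf u+(\operatorname{Var}w(\mathbf u))^\alpha\mathbf 1\in U .$$

No continuity of $w$ is required. A constant in front of the variance can be absorbed by rescaling $w$. For a compact set $K\subset\mathbb R^N$ viewed as a front, (2.2) turns the condition into

$$\operatorname{dist}(\mathbb E\mathbf u,K)\le(\operatorname{Var}w(\mathbf u))^\alpha .\tag{3.1}$$

**Theorem 3.1.** *Let $0<\alpha\le1$.*

i) *If $U$ has a representation of order $\alpha$ with $p$ leader variables, then $(\mathcal V_{\alpha,p})$ holds.*

ii) *If $(\mathcal V_{1,p})$ holds, then $U$ has a calm representation with $p$ leader variables.*

iii) *If $(\mathcal V_{\alpha,p})$ holds, then $U$ has a representation with $p$ leader variables which is of every order $\alpha'\in(0,\alpha)$.*

*In particular, $r(U)\le p$ if and only if $(\mathcal V_{1,p})$ holds.*

*Proof.* i) For $u\in K$, choose $(x,y)\in\operatorname{Gr}\mathcal M$ with $F(x,y)\le u$, and choose $x^*\in\partial v(x)$. Put $w(u)=x+x^*$, as in Minty's parametrization [14]. This map is bounded.

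A random point $\mathbf u$ determines random points $\mathbf x,\mathbf y,\mathbf x^*$. Convexity gives $\mathbb E\mathbf y\in Z(\mathbb E\mathbf x)$ and $F(\mathbb E\mathbf x,\mathbb E\mathbf y)\le\mathbb E\mathbf u$. Moreover,

$$\begin{aligned}f(\mathbb E\mathbf x,\mathbb E\mathbf y)-v(\mathbb E\mathbf x)&\le\mathbb E v(\mathbf x)-v(\mathbb E\mathbf x)\\&\le\mathbb E\langle\mathbf x^*-\mathbb E\mathbf x^*,\mathbf x-\mathbb E\mathbf x\rangle\le\tfrac14\operatorname{Var}w(\mathbf u).\end{aligned}$$

Thus $\mathbb E\mathbf u\in\mathcal U_\epsilon$ for $\epsilon=\frac14\operatorname{Var}w(\mathbf u)$, and i) follows.

For ii) and iii), let $C$ be the closed convex hull of the points $(w(u),|w(u)|^2,u)$, $u\in K$. It is compact. Since $U$ is closed, $(\mathcal V_{\alpha,p})$ gives

$$s\ge|a|^2\quad\text{and}\quad z+(s-|a|^2)^\alpha\mathbf 1\in U\qquad\text{for all }(a,s,z)\in C.\tag{3.2}$$

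Let $X$ be a closed ball with centre $0$ and radius $R$ containing $w(K)$. Put $\theta(x,a,s)=s+2R|a-x|$. On $X\times C$,

$$\theta-|x|^2\ge s-|a|^2\ge0 .\tag{3.3}$$

Both sides vanish when $x=w(u)$ and $(a,s,z)=(w(u),|w(u)|^2,u)$. In both constructions the follower's variable is $y=(a,s,z,\tau)$.

ii) Take

$$Y=C\times[0,R^2+1],\qquad f=\tau,\qquad g=|x|^2-\tau,\qquad F=z+(\theta-\tau)\mathbf 1 .$$

Then $(\mathcal H)$ holds and $v(x)=|x|^2$. By (3.2) and (3.3),

$$F+(f-v)\mathbf 1=z+(\theta-|x|^2)\mathbf 1\in U .$$

Every $u\in K$ is a value of $F$ on $\operatorname{Gr}\mathcal M$. Hence $\mathcal U=U$, and (1.1) holds with $\kappa=1$.

iii) The function $v_0(x)=\min_C\theta(x,\cdot)$ is finite and convex. Put $\omega(x)=v_0(x)-|x|^2$, and choose $\bar\omega>0$ with $0\le\omega\le\bar\omega$ on $X$. For $j\ge1$, let

$$\delta_j=2^{-j}\bar\omega,\qquad m_j(x)=\max\{v_0(x),\,|x|^2+\delta_j\}.$$

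Take $Y=C\times[0,\bar\omega^\alpha]$, $g=-1$, $F=z+4\tau\mathbf 1$, and

$$f=\theta+\sum_{j\ge1}j^{-2}\max\{m_j(x),\ v_0(x)+\delta_j-\delta_j^{1-\alpha}\tau\}.$$

This function is finite and convex. The $j$-th maximum equals $m_j+(\min\{\omega,\delta_j\}-\delta_j^{1-\alpha}\tau)_+$, and all the positive parts vanish at $\tau=\bar\omega^\alpha$. Consequently,

$$f-v=(\theta-v_0)+\sum_{j\ge1}j^{-2}\big(\min\{\omega,\delta_j\}-\delta_j^{1-\alpha}\tau\big)_+ .$$

Every $u\in K$ is attained on $\operatorname{Gr}\mathcal M$, with $x=w(u)$ and $\tau=0$.

Now suppose $f-v\le\epsilon$, where $\epsilon\ge0$. Then $s-|a|^2\le\omega+\epsilon$, so $z+(\omega^\alpha+\epsilon^\alpha)\mathbf 1\in U$. If $\omega>0$, choose $j$ with $\delta_j\le\omega\le2\delta_j$. We have $\delta_j-\delta_j^{1-\alpha}\tau\le j^2\epsilon$, and there are two cases.

1) If $j^2\epsilon\le\delta_j/2$, then $4\tau\ge2\delta_j^\alpha\ge\omega^\alpha$.

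2) Otherwise $\epsilon>\delta_j/(2j^2)\ge c\,\delta_j^{\alpha/\alpha'}$, so $\omega^\alpha\le c\,\epsilon^{\alpha'}$.

In all cases $F+(\epsilon^\alpha+c\,\epsilon^{\alpha'})\mathbf 1\in U$. Taking $\epsilon=0$ gives $\mathcal U=U$. Since $f-v$ is bounded on $X\times Y$, the problem has order $\alpha'$. □

**Remark 3.2.** 1) Suppose that $(\mathcal V_{\alpha,p})$ holds for all $\alpha\in(0,1]$ with $\alpha s<p$, where $s$ is given. Then each such order is attained. Use ii) when $\alpha=1$, and use iii) with a slightly larger exponent otherwise.

2) The number $r(U)$ is also the least $p$ for which

$$U=\{z-|a|^2\mathbf 1:(a,z)\in C'\}+\mathbb R^k_+$$

with $C'\subset\mathbb R^p\times\mathbb R^k$ compact and convex. Such a set is obtained from (3.2), and conversely the choice $w=a$ verifies $(\mathcal V_{1,p})$. So $r(U)$ counts the concave squares needed in an extended formulation of this form.

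## 4. Representation of general and smooth fronts

**Theorem 4.1.** *Let $T\subset\mathbb R^d$ be compact and $Y$ compact and convex, both nonempty. Let $\Phi:T\times Y\to\mathbb R^k$ be continuous, convex in $y$, and Lipschitz in $t$ uniformly in $y$. If $0<\alpha\le1$ and $p>2\alpha d$, then $U=\Phi(T\times Y)+\mathbb R^k_+$ has a representation of order $\alpha$ with $p$ leader variables. In particular, $r(U)\le2d+1$.*

*Proof.* For each $u\in K=\Phi(T\times Y)$ choose a preimage $(t(u),y(u))$. Lemma 2.2 gives a bounded map $w$ with

$$|t(u)-t(u')|\le|w(u)-w(u')|^{2\alpha}.$$

Let $\mathbf u$ be a random point of $K$. By (2.1), some value $t_0$ of $t(\mathbf u)$ satisfies $\mathbb E|t(\mathbf u)-t_0|\le(2\operatorname{Var}w(\mathbf u))^\alpha$. Therefore

$$\Phi(t_0,\mathbb E y(\mathbf u))\le\mathbb E\Phi(t_0,y(\mathbf u))\le\mathbb E\mathbf u+c\,(\operatorname{Var}w(\mathbf u))^\alpha\mathbf 1 .$$

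Apply Remark 3.2. □

The case of two vectorial levels was proposed in [1] for further study. Under calmness it reduces to $(S)$, even without joint convexity.

**Corollary 4.2.** *Let $X\subset\mathbb R^d$ be compact and $Y$ compact and convex, both nonempty. Let $F,f_1,\dots,f_l$ be Lipschitz on $X\times Y$ and convex in $y$. Put*

$$\gamma(x,y)=\max_{y'\in Y}\min_i\,(f_i(x,y)-f_i(x,y')),$$

*which vanishes exactly at the follower's weakly efficient responses. Let $U=F(\{\gamma=0\})+\mathbb R^k_+$. If $F+\kappa\gamma\mathbf 1$ maps $X\times Y$ into $U$ for some $\kappa>0$, then $r(U)\le2(d+l)-1$.*

*Proof.* For $\mu$ in the unit simplex of $\mathbb R^l$, let

$$\gamma_\mu(x,y)=\sum_i\mu_if_i(x,y)-\min_{y'\in Y}\sum_i\mu_if_i(x,y').$$

By the minimax theorem, $\gamma=\min_\mu\gamma_\mu$. Hence the values of $\Phi=F+\kappa\gamma_\mu\mathbf 1$ generate $U$. Apply Theorem 4.1 with $t=(x,\mu)$, which has $d+l-1$ free coordinates. □

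**Theorem 4.3.** *Let $k\ge2$ and $0<\alpha\le1$.*

i) *If $p>2\alpha(k-1)$, every upper set in $\mathbb R^k$ has a representation of order $\alpha$ with $p$ leader variables.*

ii) *There is an upper set in $\mathbb R^k$, with a countable front, that has no such representation if $p<2\alpha(k-1)$, or if $\alpha=1$ and $p=2(k-1)$.*

*Consequently, the maximum of $r$ over the upper sets in $\mathbb R^k$ is $2k-1$.*

*Proof.* Put $d=k-1$.

i) A difference $\Delta$ of two points in the closure of the front satisfies $\min_i\Delta_i\le0\le\max_i\Delta_i$. Thus $\max_i|\Delta_i|\le2\max_i|\Delta_i-\Delta_k|$. The map $u\mapsto(u_i-u_k)_{i<k}$ therefore has a Lipschitz inverse on this compact set. Apply Theorem 4.1 with $Y$ a singleton.

ii) Let $G_n=\{0,1/n,\dots,1\}^d$. Let $R_n$ be the infimum of $\operatorname{diam}w(G_n)$ over all $w:G_n\to\mathbb R^{2d}$ with $|t-t'|\le|w(t)-w(t')|^2$.

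We claim that $R_n\to\infty$. Otherwise, after translations, a subsequence of the graphs of such maps converges in the Hausdorff metric. Its limit defines a map $\beta$ from a compact subset of $\mathbb R^{2d}$ onto $[0,1]^d$ with $|\beta(z)-\beta(z')|\le|z-z'|^2$. This contradicts Lemma 2.3.

Choose $n_j\ge2^{j^2}$ with $R_{n_j}\ge j2^j$, and put

$$K_j=4^{-j}(\mathbf 1+G_{n_j}),\qquad K=\{0\}\cup\bigcup_{j\ge1}K_j\subset\mathbb R^d .$$

A point of $K_j$ is at distance at least $\eta_j=4^{-j}/n_j$ from the rest of $K$.

Suppose that $w$ satisfies (3.1). Give two distinct points $t,t'\in K_j$ the probabilities $1-\lambda$ and $\lambda$, where $\lambda|t-t'|=\eta_j/2$. Then

$$\eta_j/2=\lambda|t-t'|\le\big(\lambda\,|w(t)-w(t')|^2\big)^\alpha .\tag{4.1}$$

So the points of $w(K_j)$ are $(\eta_j/2)^{1/(2\alpha)}$-separated. As $w$ is bounded, $n_j^d\le c\,(4^jn_j)^{p/(2\alpha)}$. Letting $j\to\infty$ gives $p\ge2\alpha d$.

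If $\alpha=1$ and $p=2d$, then (4.1) gives $|t-t'|\le|w(t)-w(t')|^2$ on $K_j$. Hence $\operatorname{diam}w(K_j)\ge2^{-j}R_{n_j}\ge j$, contrary to boundedness. □

For smooth fronts of full dimension, $r$ is read off from the curvature.

**Theorem 4.4.** *Let $D\subset\mathbb R^{k-1}$ be compact and convex with nonempty interior. Let $\psi$ be $C^2$ near $D$, with negative partial derivatives. Assume that its Hessian is nonsingular on $D$ and has $j$ negative eigenvalues. Then the upper set $U$ generated by $K=\{(u,\psi(u)):u\in D\}$ has $r(U)=j$.*

*Proof.* We regard $w$ as a function on $D$.

*Lower bound.* Suppose $(u,t)+\tau\mathbf 1\in U$, with $u\in D$ and $\tau\ge0$. Then some $\tilde u\in D$ satisfies $\tilde u\le u+\tau\mathbf 1$ and $\psi(\tilde u)\le t+\tau$. The mean value theorem and the signs of the derivatives give $\psi(u)-t\le c\tau$.

Apply this to midpoints over a $j$-dimensional disc on which $\psi$ is strongly concave. Condition $(\mathcal V_{1,p})$ yields $|u-u'|\le c|w(u)-w(u')|$ on the disc. The disc is thus a Lipschitz image of a subset of $\mathbb R^p$, and $p\ge j$.

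*Upper bound.* If $j=0$, then $U$ is convex. Let $j\ge1$. Each point of $D$ has a convex neighbourhood on which $\psi(u)+c|\Pi u|^2$ is convex, where $\Pi:\mathbb R^{k-1}\to\mathbb R^j$ gives the coordinates in the negative eigenspace at that point.

Partition $D$ into sets $D_1,\dots,D_N$ lying in such neighbourhoods. Put $w(u)=\Pi_iu+b_i$ on $D_i$, with $b_i$ chosen so that the sets $w(D_i)$ are at mutual distance at least one.

For a random point $\mathbf u$ of $D$, choose $i$ with $\pi=\mathbb P(\mathbf u\in D_i)\ge1/N$. Let $V$ be the conditional variance of $w(\mathbf u)$ on this event. Then

$$\operatorname{Var}w(\mathbf u)\ge\pi^2V+\pi(1-\pi).$$

Adding $cV\mathbf 1$ to the conditional mean of $(\mathbf u,\psi(\mathbf u))$ gives a point of $U$. The unconditional mean differs from the conditional one by at most $(1-\pi)\operatorname{diam}K$. This proves $(\mathcal V_{1,j})$. □

## 5. Quadratic fronts and the noncommutative rank

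Let $H_1,\dots,H_l$ be real symmetric $n\times n$ matrices, and put

$$B(u,u')=(\langle H_iu,u'\rangle)_{i\le l},\qquad Q(u)=B(u,u),\qquad K_Q=\{(u,Q(u)):u\in[0,1]^n\}.$$

For a subspace $V\subset\mathbb R^n$, write $HV=\sum_iH_iV$ and $\operatorname{def}V=\dim V-\dim HV$. Define

$$\rho=n-\max_V\operatorname{def}V .\tag{5.1}$$

By a theorem of Fortin and Reutenauer [5], this is the noncommutative rank of the family $(H_i)$. For rational matrices it is computable in polynomial time [6]. Only the definition (5.1) is used below.

Since $H(V+V')=HV+HV'$ and $H(V\cap V')\subset HV\cap HV'$, we have

$$\operatorname{def}(V+V')+\operatorname{def}(V\cap V')\ge\operatorname{def}V+\operatorname{def}V'.$$

Hence there is a smallest maximizer $V_*$ in (5.1), and $V_*\ne\{0\}$ when $\rho<n$. We also record the identity

$$2B(a-a',b-b')=Q(a-b')+Q(a'-b)-Q(a-b)-Q(a'-b').\tag{5.2}$$

Call a compact set $A$ *$\delta$-flat* if $|Q|\le\delta$ on $A-A$. When $\rho=n$, part i) of the next lemma is close to the capacity criterion in [6] and to Gressman's curvature estimates [8]. Part ii) is what decides the case $p=\rho$.

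**Lemma 5.1.** *Consider subsets of a fixed ball in $\mathbb R^n$.*

i) *There is $c$ such that $\operatorname{vol}A\le c\,\delta^{\rho/2}$ for every $\delta>0$ and every $\delta$-flat set $A$.*

ii) *Let $\rho<n$. Let $(A_\nu)$ be a decreasing sequence of $\delta_\nu$-flat sets with $\delta_\nu\to0$ and $\inf_\nu\delta_\nu^{-\rho/2}\operatorname{vol}A_\nu>0$. Then $A=\bigcap_\nu A_\nu$ satisfies $V_*\subset\operatorname{span}(A-A)$.*

*Proof.* Consider any sequence of $\delta_\nu$-flat sets $A_\nu$ of positive volume. Let $\Sigma_\nu$ be the covariance matrix of the uniform distribution on $A_\nu$, with eigenvalues $\sigma_{i\nu}^2$ and orthonormal eigenvectors $e_{i\nu}$. Pass to a subsequence along which these converge to $\Sigma$, $\sigma_i^2$ and $e_i$.

By Markov's inequality, at least half of $A_\nu$ lies in an ellipsoid with semiaxes $\sqrt{2n}\,\sigma_{i\nu}$. Hence

$$\operatorname{vol}A_\nu\le c\prod_i\sigma_{i\nu}.$$

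Let $\bar a$ be the centroid of $A_\nu$. Averaging (5.2) over $a',b'$ gives $|B(a-\bar a,b-\bar a)|\le2\delta_\nu$ for $a,b\in A_\nu$. Squaring and averaging over $a,b$, we obtain

$$\sum_{i,j}\sigma_{i\nu}^2\sigma_{j\nu}^2\,|B(e_{i\nu},e_{j\nu})|^2\le4\delta_\nu^2 .$$

Join row $i$ to column $j$ when $B(e_i,e_j)\ne0$. For each edge, $\sigma_{i\nu}\sigma_{j\nu}\le c\,\delta_\nu$ for large $\nu$. The numbers $\sigma_{i\nu}$ are bounded. So a matching with $t$ edges gives

$$(\operatorname{vol}A_\nu)^2\le c\,\delta_\nu^{\,t}\prod_{\text{unmatched rows }i}\sigma_{i\nu}.\tag{5.3}$$

For a set $J$ of indices, put $V_J=\operatorname{span}\{e_i:i\in J\}$. Since $HV_J\subset V_{\mathcal N(J)}$,

$$|J|-|\mathcal N(J)|\le\operatorname{def}V_J\le n-\rho .\tag{5.4}$$

Ore's theorem yields a matching with $\rho$ edges. By (5.3), $\delta_\nu^{-\rho/2}\operatorname{vol}A_\nu$ is bounded along the subsequence. As the initial sequence was arbitrary, i) follows.

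Now assume the hypotheses of ii), and let $I=\{i:\sigma_i>0\}$. By (5.3), every maximum matching has exactly $\rho$ edges, and its $n-\rho$ unmatched rows belong to $I$. Consequently, every matching leaves at least $n-\rho$ rows of $I$ unmatched.

Ore's theorem, applied to the rows in $I$, gives $J\subset I$ with $|J|-|\mathcal N(J)|\ge n-\rho$. By (5.4), $V_J$ is a maximizer in (5.1). Thus

$$V_*\subset V_J\subset\operatorname{range}\Sigma .$$

If $\zeta$ is orthogonal to $A-A$, the oscillation of $\langle\zeta,\cdot\rangle$ on $A_\nu$ tends to zero, so $\Sigma\zeta=0$. Therefore $\operatorname{range}\Sigma\subset\operatorname{span}(A-A)$. □

**Theorem 5.2.** *Assume that $\bigcap_i\ker H_i=\{0\}$.*

i) *We have $r(K_Q)=\min\{n,\rho+1\}$.*

ii) *Let $0<\alpha<1$. The set $K_Q$ has a representation of order $\alpha$ with $p$ leader variables if $p>\alpha\rho$, and has none if $p<\alpha\rho$.*

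iii) *Among calm representations of $K_Q$ with semialgebraic data, the least number of leader variables is $n$.*

iv) *As $\delta\to0$, the least number of convex sets whose union contains $K_Q$ and lies within distance $\delta$ of it is of exact order $\delta^{-\rho/2}$.*

*Proof. Reduction to pairs.* For a random point $\mathbf u$ of the cube, the distance from the mean of $(\mathbf u,Q(\mathbf u))$ to $K_Q$ is comparable to

$$|\mathbb EQ(\mathbf u)-Q(\mathbb E\mathbf u)|=\tfrac12|\mathbb EQ(\mathbf u-\mathbf u')| .\tag{5.5}$$

Using two equally likely points in one direction and (2.1) in the other, we see that (3.1) is equivalent, after rescaling $w$, to

$$|Q(u-u')|\le|w(u)-w(u')|^{2\alpha}\qquad\text{for all }u,u'\in[0,1]^n.\tag{5.6}$$

*Upper bounds.* The choice $w(u)=cu$ gives $r(K_Q)\le n$.

Next let $V$ be a maximizer in (5.1), and put $V'=(HV)^\perp$. Then $B(V,V')=0$ and $\dim V+\dim V'=2n-\rho$. The subspaces $V_-=V\cap V'$ and $V_+=V+V'$ have these two properties as well.

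Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $V_+\cap V_-^\perp$ and $V_+^\perp$. Their ranks satisfy $n_1+2n_2=\rho$. Since $B(V_-,V_+)=0$, on the cube we have

$$|Q(u-u')|\le c\,\big(|\Pi_1(u-u')|^2+|\Pi_2(u-u')|\big).\tag{5.7}$$

Lemma 2.2 gives (5.6) whenever $p>\alpha\rho$. By Remark 3.2, this proves the existence statement in ii) and the bound $r(K_Q)\le\rho+1$.

*The bound $p\ge\alpha\rho$.* Let $w$ be bounded and satisfy (5.6). Let $G\subset[0,1]^n\times\mathbb R^p$ be the closure of its graph, and let $W$ be the projection of $G$ on $\mathbb R^p$. Then

$$|Q(u-u')|\le|z-z'|^{2\alpha}\qquad\text{for all }(u,z),(u',z')\in G .$$

For $E\subset\mathbb R^p$, write $A(E)=\{u:(u,z)\in G\text{ for some }z\in E\}$. Cover $W$ by $O(h^{-p})$ closed cubes $P$ of side $h$. Each $A(P)$ is $ch^{2\alpha}$-flat, and these sets cover $[0,1]^n$. Lemma 5.1 gives $1\le ch^{\alpha\rho-p}$ for small $h$, so $p\ge\alpha\rho$. This completes ii), and also i) when $\rho=n$.

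*The critical case.* Suppose that $\alpha=1$ and $p=\rho<n$. We show that $A(W)=[0,1]^n$ is a null set, which is absurd.

Let $A(z,h)$ denote $A(E)$ for the closed ball $E$ with centre $z$ and radius $h$, and put $A_z=A(\{z\})$. Define

$$W_0=\{z\in W:\operatorname{vol}A(z,h)=o(h^p)\text{ as }h\to0\}.$$

First, $A(W_0)$ is null. Given $\eta>0$, the set $W_0$ is the increasing union of the sets

$$E_j=\{z\in W_0:\operatorname{vol}A(z,h)\le\eta h^p\text{ for all }0<h\le1/j\}.$$

Each $E_j$ is covered by at most $cj^p$ balls of radius $1/j$ centred in $E_j$, where $c$ depends only on $W$. So $A(E_j)$ has outer measure at most $c\eta$. The same bound holds for their increasing union, and $\eta$ is arbitrary.

Now fix $\xi\in V_*\setminus\{0\}$. For $z\in W\setminus W_0$, the sets $A(z,h)$ are $4h^2$-flat and decrease to $A_z$. Lemma 5.1 ii) gives $\xi\in\operatorname{span}(A_z-A_z)$. Hence $W\setminus W_0$ is covered by the sets

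$$W_m=\{z\in W:\xi/m\in\operatorname{conv}(A_z-A_z)\},\qquad m\ge1 .$$

These are compact, by Carathéodory's theorem and the compactness of $G$. It remains to show that each $A(W_m)$ is null.

As there is no common kernel, some component $\varphi$ of $B(\xi,\cdot)$ is a nonzero linear form. Let $(u,z),(u',z')\in G$ with $z\in W_m$. For $a,a'\in A_z$, identity (5.2) gives $|B(a-a',u-u')|\le|z-z'|^2$. Therefore

$$|\varphi(u)-\varphi(u')|\le m|z-z'|^2 .$$

So $\beta(z)=\varphi(u)$, $u\in A_z$, is a well-defined function on $W_m$ to which Lemma 2.3 applies with $j=1$.

Let $\rho'$ be the number (5.1) for the restriction of $Q$ to the hyperplane $\ker\varphi$. Projecting $HV$ onto this hyperplane lowers its dimension by at most one. Thus $(n-1)-\rho'\le(n-\rho)+1$, that is, $\rho'\ge p-2$.

The slice $A(W_m)\cap\{\varphi=s\}$ is covered by $N_h(s)$ subsets of the hyperplane $\{\varphi=s\}$, each $ph^2$-flat. Flatness is invariant under translations. By Lemma 5.1 i), the $(n-1)$-dimensional volume of the slice is at most

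$$cN_h(s)h^{\rho'}\le cN_h(s)h^{p-2}\qquad(h\le1).$$

By Lemma 2.3, this volume is zero for almost every $s$. Fubini's theorem shows that the compact set $A(W_m)$ is null. This proves i).

*Semialgebraic data.* A semialgebraic multifunction with nonempty values has a semialgebraic selection, and a semialgebraic map on the cube is $C^1$ on a nonempty open set (see [9, Section 3]). Hence the map $w$ in Theorem 3.1 i) may be chosen differentiable at some interior point of the cube. Let $L$ be its derivative there.

From (5.6) we get $|Q(\zeta)|\le|L\zeta|^2$ for all $\zeta$. If $L\zeta=0$, then $Q(\zeta+t\zeta')=O(t^2)$ for every $\zeta'$. So $B(\zeta,\cdot)=0$, and $\zeta=0$. Thus $p\ge n$. Conversely, for $w(u)=cu$ the construction in Theorem 3.1 ii) is semialgebraic.

*Convex pieces.* Let a closed convex set lie within distance $\delta$ of $K_Q$. By (5.5), applied to midpoints, it meets $K_Q$ over a $c\delta$-flat set. Lemma 5.1 i) gives the lower bound in iv).

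For the upper bound, partition the cube into $O(\delta^{-\rho/2})$ sets on which $\Pi_1u$ varies by at most $c\sqrt\delta$ and $\Pi_2u$ by at most $c\delta$, with $c$ small. By (5.5) and (5.7), the convex hulls of the corresponding parts of $K_Q$ lie within distance $\delta$ of $K_Q$. □

**Example 5.3.** Consider all products $Q(t,y)=(t_iy_j)$ of $d\ge1$ prices and $N>d$ quantities. Here $n=d+N$, and there is no common kernel. The subspace $\{t=0\}$ has deficiency $N-d$. No subspace has a larger one, since the Hessian of $\sum_{i\le d}t_iy_i$ has a kernel of dimension $N-d$. Thus $\rho=2d$, and

$$r(K_Q)=2d+1\qquad\text{for every }N>d,$$

whereas semialgebraic data require $d+N$ leader variables. The objectives are affine in $y$, so the bound $2d+1$ in Theorem 4.1 is sharp.

## 6. Optimality conditions for problem $(S)$

In a calm representation, conjugate duality gives a complete description of proper efficiency. The argument is a standard use of the minimax theorem. We include it to show that $p$ is the dimension of the resulting family of dual conditions.

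A feasible point $(\bar x,\bar y)$ is properly efficient in the sense of Geoffrion [7] if and only if, for some $M>0$,

$$-\min_iu_i\le M(\max_iu_i)_+\qquad\text{for all }u\in F(\operatorname{Gr}\mathcal M)-F(\bar x,\bar y).\tag{6.1}$$

Put $\Omega=\{(x,y):x\in X,\ y\in Z(x)\}$, and let $\phi^*_\Omega$ denote the conjugate of $\phi$ relative to $\Omega$. For $0<\gamma<1/k$, let $\Lambda_\gamma=\{\lambda\in\mathbb R^k:\lambda_i\ge\gamma,\ \sum_i\lambda_i=1\}$.

**Theorem 6.1 (Necessary and sufficient optimality conditions).** *Let $(S)$ satisfy (1.1). A feasible point $(\bar x,\bar y)$ is properly efficient if and only if there is $\gamma\in(0,1/k)$ such that, for every $x^*\in\mathbb R^p$, some $\lambda\in\Lambda_\gamma$ satisfies*

$$\langle\lambda,F(\bar x,\bar y)\rangle+\big(\langle\lambda,F\rangle+\kappa f\big)^*_\Omega(\kappa x^*,0)\le\kappa f^*_\Omega(x^*,0).$$

*Proof.* Let

$$\Psi_\gamma(u)=\max_{\lambda\in\Lambda_\gamma}\langle\lambda,u\rangle=\gamma\sum_iu_i+(1-k\gamma)\max_iu_i .$$

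The inequality in (6.1) implies $\Psi_\gamma(u)\ge0$ for $\gamma\le1/(k(M+1))$. Conversely, $\Psi_\gamma(u)\ge0$ implies that inequality with $M=(1-\gamma)/\gamma$. As $\Psi_\gamma$ is monotone, proper efficiency means that $\Psi_\gamma\ge0$ on $\mathcal U-F(\bar x,\bar y)$ for some $\gamma$.

On $\Omega$ we have

$$f(x,y)-v(x)=\min_{x^*}\{f(x,y)-\langle x^*,x\rangle+f^*_\Omega(x^*,0)\},$$

and the minimum is attained at every $x^*\in\partial v(x)$. By (1.1), the set $\mathcal U$ is therefore generated by the values on $\Omega$ of the convex maps

$$F_{x^*}=F+\kappa\big(f-\langle x^*,x\rangle+f^*_\Omega(x^*,0)\big)\mathbf 1 .$$

The condition becomes $\min_\Omega\Psi_\gamma(F_{x^*}-F(\bar x,\bar y))\ge0$ for every $x^*$. Exchanging the minimum over $\Omega$ with the maximum over $\Lambda_\gamma$ gives the result. □

## 7. Conclusion

Joint convexity and calmness place no restriction on the Pareto front of a compact set, since for $k\ge2$ every such front in $\mathbb R^k$ occurs with $2k-1$ leader variables. The restriction lies in the number of those variables, which is governed exactly by a variance inequality. We have computed this number for the worst front, for nondegenerate smooth fronts and for graphs of quadratic maps. In the last case it is determined by the noncommutative rank, which also gives the exact order of the smallest approximate decomposition into convex sets.

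We have not settled the endpoint orders $p=\alpha\rho$ and $p=2\alpha(k-1)$ for $\alpha<1$. A formula for graphs of polynomial maps of higher degree also remains to be found.

## References

[1] A. Aboussoror, S. Adly and F. E. Saissi, *Optimality conditions for strong semivectorial bilevel programming problems via a conjugate duality*, Pure Appl. Funct. Anal. **4** (2019), 151–176.

[2] M. Baes, M. Diehl and I. Necoara, *Every continuous nonlinear control system can be obtained by parametric convex programming*, IEEE Trans. Automat. Control **53** (2008), 1963–1967.

[3] A. Basu, C. T. Ryan and S. Sankaranarayanan, *Mixed-integer bilevel representability*, Math. Program. **185** (2021), 163–197.

[4] S. M. Bates, *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc. **117** (1993), 279–283.

[5] M. Fortin and C. Reutenauer, *Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank*, Sém. Lothar. Combin. **52** (2004), B52f.

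[6] A. Garg, L. Gurvits, R. Oliveira and A. Wigderson, *Operator scaling: theory and applications*, Found. Comput. Math. **20** (2020), 223–290.

[7] A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl. **22** (1968), 618–630.

[8] P. T. Gressman, *On the Oberlin affine curvature condition*, Duke Math. J. **168** (2019), 2075–2126.

[9] A. D. Ioffe, *A Sard theorem for tame set-valued mappings*, J. Math. Anal. Appl. **335** (2007), 882–901.

[10] R. Kaufman, *A singular map of a cube onto a square*, J. Differential Geom. **14** (1979), 593–594.

[11] H. Konno, P. T. Thach and H. Tuy, *Optimization on Low Rank Nonconvex Structures*, Kluwer, Dordrecht, 1997.

[12] P. Loridan and J. Morgan, *On strict ε-solutions for a two-level optimization problem*, in: Operations Research Proceedings 1990, Springer, Berlin, 1992, pp. 165–172.

[13] M. Lubin, J. P. Vielma and I. Zadik, *Mixed-integer convex representability*, Math. Oper. Res. **47** (2022), 720–749.

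[14] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

[15] O. Ore, *Graphs and matching theorems*, Duke Math. J. **22** (1955), 625–639.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[17] P. T. Thach, *D.c. sets, d.c. functions and nonlinear equations*, Math. Program. **58** (1993), 415–428.

[18] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. **1** (1935), 514–517.

[19] J. J. Ye, X. Yuan, S. Zeng and J. Zhang, *Difference of convex algorithms for bilevel programs with applications in hyperparameter selection*, Math. Program. **198** (2023), 1583–1616.

[20] J. J. Ye and D. L. Zhu, *Optimality conditions for bilevel programming problems*, Optimization **33** (1995), 9–27.
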